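# The Price of Forbidding Storage in Flows over Time with Aggregate Arc Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregate capacity bounds the flow that enters an arc within a sliding time window. Under such capacities, unlike under flow rate capacities, even a single commodity can profit from waiting at intermediate vertices. We ask how large this profit can be, for integral transit times, windows, and time horizons. Doubling the capacities always makes storage unnecessary, and no smaller factor does. Alternatively, one can keep the capacities and extend the time horizon by an amount that depends only on the window lengths. If every window is infinite or at most $m$, the extension needed in the worst case is $\Theta(m^2)$. Both upper bounds rest on a characterization of the closed convex arc constraints under which storage never helps. For feasible instances, a flow along simple paths without storage can be computed in polynomial time if the capacities grow by a factor of $2+\varepsilon$ and the time horizon by $1+\varepsilon$. For this task the constant 2 is optimal unless P = NP.

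**Key words:** network flow, dynamic flow, arc capacity, storage, approximation algorithm

## 1 Introduction

In a flow over time, every arc takes a given time to traverse, and flow may or may not be allowed to wait at the vertices it passes. Waiting requires buffers, parking space, or warehouses, so one would like to know what it is worth. For a single commodity and capacities on the flow rates, it is worth nothing: whatever can be shipped with storage can be shipped just as quickly without it.

Dressler and Skutella [1] introduced *aggregate capacities*, under which an arc $a$ admits at most $u_a$ units of flow in any time window of length $\ell_a$. They noticed that storage does matter in this model. In a network with three arcs, 4 units can be sent with storage but only $11/3$ without. They then allow storage throughout, and their approximation scheme depends on it.

In this paper we ask how far this effect can go. Can the small gain compound in a large network? How much extra capacity, or how much extra time, makes up for the loss of all storage?

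*Related Work.* Ford and Fulkerson [3] compute maximum flows over time without storage, and Hoppe and Tardos [6] do the same for transshipments. Fleischer and Skutella [2] show that storage remains unnecessary when flow rates incur convex costs. Their theorem is the closest predecessor of Section 3. It concerns capacities and costs that apply to each moment separately, whereas a window ties different moments together.

With several commodities, storage helps even under flow rate capacities. It reduces the minimum time horizon by a factor of at most 2 [2], and Groß and Skutella [5] show that this is tight. Our factor 2 is a different quantity, since we have one commodity and keep the time horizon fixed.

Aggregate capacities generalize the *bridge capacities* of Melkonian [9], where the window of an arc equals its transit time. Melkonian also proposes the heuristic of replacing each capacity by its average rate. Kinscherff and Hamacher [7] study integral flows in his model. In network calculus, bounds on the flow in intervals of each length are called arrival curves, and it is standard to relax a window to an affine curve, or token bucket [8]. We know of no earlier lower bound on the gain from storage under aggregate capacities beyond the ratio $12/11$ in [1], and of no constant upper bound for a fixed time horizon.

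*Our Contribution.* All results concern fractional flows of one commodity, with integral transit times, windows, and time horizons. In Section 3 we show that closed convex arc constraints never call for storage if they are preserved by averaging two consecutive time steps, and that this condition is necessary. In particular, storage is useless under concave arrival curves.

In Section 4 we show that the price of forbidding storage, paid in capacity or in flow value, is exactly 2. The lower bound holds for series-parallel networks with zero transit times, and also for bridge capacities.

In Section 5 we pay in time instead. If the finite windows divide members of a finite set $\Lambda$, then $\sum_{\ell\in\Lambda}(\ell-1)$ extra steps suffice. One might expect the longest window to be enough. However, for pairwise coprime $\Lambda$ not a single step of this sum can be saved. For finite windows up to $m$, the worst case lies between about $0.30\,m^2$ and $0.38\,m^2$. These lower bounds use arcs with infinite windows as well.

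Section 6 gives a polynomial-time version of the factor 2 for flows along simple paths, with slightly more capacity and time, and a matching hardness result.

## 2 Aggregate Arc Capacities and Storage

A network is a directed graph $(V,A)$ with sources, which have no incoming arcs, and sinks, which have no outgoing arcs. The other vertices are *intermediate*. Each arc $a$ has a transit time $\tau_a\in\mathbb Z_{\ge0}$, a capacity $u_a>0$, and a window $\ell_a\in\mathbb Z_{>0}\cup\{\infty\}$. We call $a$ a *rate arc* if $\ell_a=1$ and a *budget arc* if $\ell_a=\infty$. A *free arc* is a rate arc whose capacity is large enough to play no role.

### 2.1 Flows and Their Decompositions

Time horizons are positive integers. By [1, Lemma 2], with or without storage, it is enough to consider flows that are constant between consecutive integers. We therefore work with time steps $t\in\mathbb Z$, and intervals are sets of consecutive steps.

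Let $f_a(t)\ge0$ be the amount entering arc $a$ in step $t$. We write $f_a(I):=\sum_{t\in I}f_a(t)$ and $|f_a|:=f_a(\mathbb Z)$. The *balance* and the *excess* of a vertex $v$ are

$$\mathrm{bal}_f(v,t):=\sum_{a\in A_{\rm in}(v)}f_a(t-\tau_a)-\sum_{a\in A_{\rm out}(v)}f_a(t),\qquad \mathrm{ex}_f(v,t):=\sum_{\theta\le t}\mathrm{bal}_f(v,\theta).$$

We call $f$ a *flow with time horizon $T$* if each $f_a$ vanishes outside $[0,T-\tau_a)$, and the excess of each intermediate vertex is always non-negative and equals zero in step $T-1$. The final excesses of the sources and sinks are the *demands* met by $f$. The *value* of $f$ is the total amount reaching the sinks.

A flow is *feasible* if $f_a(I)\le u_a$ for every arc $a$ and every interval $I$ of at most $\ell_a$ steps. An *instance* consists of a network, a time horizon, and demands. It is feasible if some feasible flow meets the demands within the time horizon.

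A flow is *storage-free* if the balance of every intermediate vertex is always zero. Such a flow is a static flow in the time-expanded network without holdover arcs, so it decomposes into at most $|A|T$ paths and cycles of that network. One of these paths may still visit a vertex of $V$ twice, and thus imitate waiting by a detour. We call a flow *direct* if it is a sum of flows that travel along simple source-sink paths of $(V,A)$ without waiting.

### 2.2 A Small Example

Let $T\ge3$ and consider vertices $s,v,w,z$ with zero transit times. From $s$ to $v$, and again from $w$ to $z$, there are two parallel arcs: a budget arc of capacity 1 and a rate arc of capacity $1/T$. The arc $(v,w)$ has capacity 1 and window $T-1$.

With storage, two units can be sent from $s$ to $z$. The first takes the budget arc to $v$, crosses $(v,w)$ in step 0, and drains slowly from $w$. The second collects slowly at $v$, crosses $(v,w)$ in step $T-1$, and leaves on the budget arc.

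Without storage, the flow $x$ on $(v,w)$ satisfies

$$x(0)+x(T-1)\le1+2/T,\qquad x([0,T-1))\le1,\qquad x([1,T))\le1 .$$

Adding these inequalities gives $|x|\le 3/2+1/T$. Storage thus gains a factor of almost $4/3$, by converting bursts into steady flow and back.

## 3 When Storage Is Useless

We first allow more general arc constraints. Call a set $K\subseteq\mathbb R_{\ge0}^k$ *smoothable* if it is closed and convex, and if replacing two consecutive entries of a vector in $K$ by their mean always gives a vector in $K$. By convexity, the two entries may also be moved only part of the way towards their mean. We regard $f_a$ as a vector indexed by $[0,T-\tau_a)$.

Consider the moment at which the stock at a vertex starts to fall from its peak. Then some inflow has just decreased or some outflow has just increased, and the stock can be used to soften this change. Hence the most even flow stores nothing.

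**Lemma 1.** *Let $f$ be a flow with time horizon $T$, and for each arc $a$ let $K_a$ be a smoothable set containing $f_a$. Then there is a storage-free flow $g$ with time horizon $T$ such that $g_a\in K_a$ and $|g_a|=|f_a|$ for all $a$. In particular, $g$ meets the same demands as $f$.*

*Proof.* The flows $g$ with time horizon $T$, $g_a\in K_a$, and $|g_a|=|f_a|$ form a non-empty compact set. Choose one that minimizes $\sum_{a,t}g_a(t)^2$.

Suppose that the maximum excess $E$ of some intermediate vertex $v$ is positive, and let $t$ be the last step in which it is attained. Then $0\le t\le T-2$ and $\mathrm{bal}_g(v,t)\ge0>\mathrm{bal}_g(v,t+1)$. So there is

1. an arc $a$ entering $v$ with $g_a(t-\tau_a)>g_a(t+1-\tau_a)$, or
2. an arc $a$ leaving $v$ with $g_a(t)<g_a(t+1)$.

In either case both steps lie in $[0,T-\tau_a)$, because the larger entry is positive and $0\le t\le T-2$. Move an amount $\eta>0$ from the larger entry to the smaller one, where $\eta$ is at most $E$ and at most half their difference. The new vector lies in $K_a$ and has the same sum.

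In both cases, $\mathrm{ex}_g(v,t)$ falls by $\eta$. The only other effect is that $\mathrm{ex}_g(\mathrm{tail}(a),t-\tau_a)$ grows by $\eta$ in the first case, and $\mathrm{ex}_g(\mathrm{head}(a),t+\tau_a)$ grows by $\eta$ in the second. All these steps precede $T-1$. We therefore obtain a flow in the same compact set with a smaller sum of squares, a contradiction. $\square$

Detours can be avoided as well. Call $K$ *down-closed* if $0\le y\le x\in K$ implies $y\in K$.

**Lemma 2.** *Let the sets $K_a$ be smoothable and down-closed. Among the storage-free flows with given time horizon and demands and with $g_a\in K_a$ for all $a$, let $g$ minimize $\sum_a|g_a|$. Then every decomposition of $g$ consists of simple paths only, so $g$ is direct.*

*Proof.* Otherwise, delete a cycle of the decomposition, or replace a closed part of one of its paths by waiting. This gives a flow $f\le g$ with the same demands and a smaller sum, and $f_a\in K_a$ for all $a$. Applying Lemma 1 to $f$ contradicts the choice of $g$. $\square$

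Our main examples of smoothable sets come from concave bounds on the flow in an interval.

**Theorem 1.** *For each arc $a$, let $\beta_a:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ be concave. Let $f$ be a flow with $f_a(I)\le\beta_a(|I|)$ for all arcs $a$ and finite intervals $I$. Then some direct flow $g$ with the same time horizon and demands obeys the same bounds and has $|g_a|\le|f_a|$ for all $a$.*

*Proof.* Let $K_a$ consist of the vectors $x\ge0$ with $|x|\le|f_a|$ and $x(I)\le\beta_a(|I|)$ for all $I$. This set is compact, convex, and down-closed. Let $x'$ arise from $x\in K_a$ by averaging the entries $t$ and $t+1$. Only the sums over intervals $I$ containing exactly one of these two steps can change. For such an interval,

$$x'(I)=\frac{x(I\setminus\{t,t+1\})+x(I\cup\{t,t+1\})}2\le\frac{\beta_a(|I|-1)+\beta_a(|I|+1)}2\le\beta_a(|I|).$$

So $K_a$ is smoothable, and Lemmas 1 and 2 apply. $\square$

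Since $|g_a|\le|f_a|$, non-negative linear costs do not increase either. The next result shows that smoothability is exactly the right condition.

**Proposition 1.** *Let $K\subseteq\mathbb R_{\ge0}^T$ be closed and convex, but not smoothable. Then there is an instance with one arc constrained by $K$, and otherwise only rate arcs, that can be solved with storage but not without.*

*Proof.* Choose $x\in K$ and $t$ such that replacing $x(t)$ and $x(t+1)$ by their mean $\bar x$ gives a vector $x'\notin K$. Let the arc $(v,w)$ have transit time 0 and constraint $K$, and let the time horizon be $T$.

Partition $[0,T)$ into the block $B^*=\{t,t+1\}$ and singleton blocks. For each block $B=\{p,\dots,q\}$, add a source with supply $x(B)$ and an arc of transit time $p$ from it to $v$. Also add a sink with demand $x(B)$ and an arc of transit time $T-1-q$ from $w$ to it. These arcs are free, with one exception. If $x(t)<x(t+1)$, the source arc of $B^*$ is a rate arc of capacity $\bar x$. Otherwise the sink arc of $B^*$ is. Sending $x$ along $(v,w)$ solves the instance, with storage for one step at $v$ or $w$.

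Now consider a storage-free solution. By the end of a block $B$, the whole demand of the sinks of $B$ and the earlier blocks must have crossed $(v,w)$. Only the sources of these blocks can have reached $v$ by then. Their supply equals that demand, so they are exhausted, and nothing has been sent to a later sink.

Hence during each block $B$ the arc $(v,w)$ carries exactly $x(B)$ units, all from the source of $B$ to the sink of $B$. The exceptional arc limits both steps of $B^*$ to $\bar x$. So $(v,w)$ carries $x'$, a contradiction. $\square$

## 4 Paying with Capacity

A window constraint is in general not smoothable, but it lies within a factor 2 of a concave bound. This will give the upper bound. For the lower bound we amplify the example of Section 2.2.

We use many arcs whose windows are slightly shorter than the time horizon. Each can be used twice, but only if its first unit passes on the right time scale, and every arc has a scale of its own. Storage lets flow change scale between arcs. Without storage, a unit of flow essentially fits only one arc of its path.

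Fix an integer $N\ge2$. Let $n:=N^2$, $r_j:=N^j$ for $0\le j\le nN$, and $T:=2r_{nN}$. The network $\mathcal G_N$ has a source $v_0$, a sink $v_N$, vertices $v_1,\dots,v_{N-1}$ between them, and zero transit times. For $1\le i\le N$, *stage $i$* consists of $n$ parallel *lanes* from $v_{i-1}$ to $v_i$, numbered $j=kN+i$ for $0\le k<n$. Lane $j$ is a path of two arcs: a rate arc of capacity $1/r_j$, and an arc of capacity 1 and window $T-r_j$.

**Lemma 3.** *The network $\mathcal G_N$ has a feasible flow of value $2n-N+1$ with time horizon $T$ that waits only at $v_1,\dots,v_{N-1}$. Every feasible storage-free flow with time horizon $T+1$ has value at most $n(N+2)/(N-1)$.*

*Proof.* Lane $j$ can carry both an *early* unit, spread evenly over $[0,r_j)$, and a *late* unit, spread evenly over $[T-r_j,T)$. Indeed, these intervals are disjoint, and a window of $T-r_j$ steps contains at most one of the steps $t$ and $t+T-r_j$ for each $t\in[0,r_j)$.

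By the end of step $t<T$, the fraction of an early unit that has passed is $\min\{1,(t+1)/r_j\}$. This is non-increasing in $j$. With storage, an early unit can therefore continue as an early unit on any lane of the next stage with a larger number. For a late unit the fraction is $\max\{0,1-(T-1-t)/r_j\}$, so it can continue as a late unit on a lane with a smaller number.

For $0\le k<n$, send an early unit through the lanes $kN+i$, $i=1,\dots,N$. For $N-1\le k<n$, send a late unit through the lanes $(k-i+1)N+i$, $i=1,\dots,N$. The lane numbers increase in the first case and decrease in the second. No lane receives two early or two late units. This gives the value $2n-N+1$.

Now consider a feasible storage-free flow with time horizon $T+1$ and value $F$. In step $t$, the same amount $\mu(t)$ passes through every stage. The flow $g_j$ on lane $j$ satisfies $g_j(t)\le\min\{\mu(t),1/r_j\}$ and $g_j([r_j,T))\le1$. Splitting time at $r_{j-1}$, $r_j$, and $T$ yields

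$$|g_j|\le\frac{r_{j-1}}{r_j}+\mu([r_{j-1},r_j))+1+\frac1{r_j}\le1+\frac2N+\mu([r_{j-1},r_j)).$$

The intervals $[r_{j-1},r_j)$ are disjoint. Summing over all $nN$ lanes therefore gives $NF\le n(N+2)+F$. $\square$

**Theorem 2.**

(i) *For every feasible instance, some direct flow meets the demands within the same time horizon and obeys the capacity $(2-1/\ell_a)u_a$ on each arc with a finite window and $u_a$ on each budget arc. In particular, half of the demands can be met by a feasible direct flow.*

(ii) *For every $c<2$, there is a feasible instance that has no storage-free solution for the capacities $cu$. It has one source, one sink, and a series-parallel network. One can require in addition either that all transit times are zero, or that $\ell_a=\tau_a$ for all arcs.*

*Proof.* (i) For finite $\ell_a$, a feasible flow satisfies

$$f_a(I)\le u_a\lceil|I|/\ell_a\rceil\le\beta_a(|I|),\qquad\text{where }\beta_a(k):=u_a\,\frac{k+\ell_a-1}{\ell_a}.$$

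For budget arcs let $\beta_a(k):=u_a$. Apply Theorem 1 and note that $\beta_a(\ell_a)=(2-1/\ell_a)u_a$ for finite $\ell_a$.

(ii) The ratio of the two values in Lemma 3 tends to 2 as $N$ grows. Multiplying all capacities by $c$ multiplies the maximum storage-free value by $c$. This settles the case of zero transit times.

For bridge capacities, set $\tau_a:=\ell_a$ on both arcs of each lane $j$. Append a third arc with capacity 2 whose transit time and window are $r_j$. Every lane now has transit time $T+1$, so all paths from $v_0$ to a vertex $v$ have the same transit time $p(v)$. Take the time horizon $T+N(T+1)$.

Delaying the flow on each arc $a$ by $p(\mathrm{tail}(a))$ turns the first flow of Lemma 3 into a feasible flow in the new network. Conversely, a storage-free flow in the new network leaves $v_0$ only during $[0,T)$. Undoing the delays turns it into a storage-free flow in $\mathcal G_N$ with time horizon $T$ and the same window loads. So both bounds carry over. $\square$

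## 5 Paying with Time

We now keep the capacities. Let $\Lambda$ be a non-empty finite set of integers greater than 1. A *$\Lambda$-network* is one in which every finite window divides a member of $\Lambda$, so rate arcs and budget arcs are always allowed.

Let $\delta(\Lambda)$ be the least number of extra steps that gives every feasible instance on every $\Lambda$-network a feasible storage-free solution. We compare it with

$$U(\Lambda):=\sum_{\ell\in\Lambda}(\ell-1)\qquad\text{and}\qquad R(\Lambda):=\bigl|\{\omega\in\mathbb C\setminus\{1\}:\ \omega^\ell=1\text{ for some }\ell\in\Lambda\}\bigr| .$$

For the upper bound, we average the flow once for each member of $\Lambda$.

**Lemma 4.** *Every feasible instance on a $\Lambda$-network with time horizon $T$ has a feasible direct solution with time horizon $T+U(\Lambda)$.*

*Proof.* For each $\ell\in\Lambda$ in turn, replace the current flow by the mean of its copies delayed by $0,\dots,\ell-1$ steps. This preserves feasibility and the demands, adds $\ell-1$ to the time horizon, and does not increase $\max_tf_a(t)$ on any arc. If $\ell_a$ divides $\ell$, then afterwards $f_a(t)\le u_a/\ell_a$ for all $t$. Finally, apply Theorem 1 with $\beta_a(k)=ku_a/\ell_a$ for finite windows and $\beta_a(k)=u_a$ for budget arcs. $\square$

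The lower bound takes three steps. We first show that parallel arcs with different windows can jointly exceed their average rate for $R(\Lambda)$ consecutive steps. We then build a link that can exploit this only with storage. Finally, we chain many links, so that their gains add up while the benefit of the extra time stays bounded. Throughout, let $L:=R(\Lambda)-1$, and let $Q$ be the least common multiple of $\Lambda$.

**Lemma 5.** *There are an integer $\kappa\ge1$ and sequences $x_\ell:\mathbb Z\to\mathbb R_{\ge0}$, $\ell\in\Lambda$, where $x_\ell$ has period $\ell$ and mean $\kappa$, such that $\sum_{\ell\in\Lambda}x_\ell(t)=\kappa|\Lambda|+1$ for $t=0,\dots,L$.*

*Proof.* Let $\omega$ range over the $L+1$ roots of unity counted by $R(\Lambda)$. Their Vandermonde matrix is non-singular, so there are complex numbers $\lambda_\omega$ with $\sum_\omega\lambda_\omega\omega^t=1$ for $t=0,\dots,L$.

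Assign each $\omega$ to one $\ell\in\Lambda$ with $\omega^\ell=1$. Let $y_\ell(t)$ be the real part of the sum of the terms $\lambda_\omega\omega^t$ assigned to $\ell$. Then $y_\ell$ has period $\ell$, and it has mean zero because $\omega\ne1$. Set $x_\ell:=\kappa+y_\ell$ for a sufficiently large integer $\kappa$. $\square$

Let $\rho:=\kappa|\Lambda|$ and $x:=\sum_\ell x_\ell$. The sequence $x$ has period $Q$ and mean $\rho$. Put

$$b:=L(\rho+1)+Q\rho\qquad\text{and}\qquad M:=2bQ+1 .$$

Since $M-1$ is a multiple of $Q$, we have

$$x([t,t+M))=(M-1)\rho+x(t)=M\rho+1\qquad\text{for }t=0,\dots,L. \tag{1}$$

A *link* has an entrance, a middle vertex, an exit, and zero transit times. A rate arc of capacity $\rho$ and a budget arc of capacity $b$ lead from the entrance to the middle vertex. For each $\ell\in\Lambda$, an arc of window $\ell$ and capacity $\kappa\ell$ leads from the middle vertex to the exit.

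**Lemma 6.**

(i) *Without storage, a link carries less than $M\rho+\frac12$ units in any $M$ consecutive steps, and less than $M\rho+\frac12+b$ units in any $M+L$ consecutive steps.*

(ii) *With storage at its middle vertex, a link can be operated during $[0,M+L)$ so that it emits $x(t)$ units in each step $t$, takes in $\rho+1$ units in each of the first $L$ steps, and is empty at the end.*

*Proof.* (i) Consider the interval $[\theta,\theta+M)$. In one of the steps $\theta+iQ$, $0\le i\le2b$, the budget arc carries at most $b/(2b+1)<\frac12$. In this step the link carries less than $\rho+\frac12$. The other steps form $2b$ intervals of length $Q$, and in each of them the arcs into the exit carry at most $Q\rho$. This gives the first bound. Another $L$ steps add at most $\lceil L/Q\rceil Q\rho\le b$.

(ii) Send $x_\ell(t)$ along the arc of window $\ell$, which respects its capacity. In each of the first $L$ steps, the budget arc supplies the required $\rho+1$ units. By (1), another $M\rho+1$ units are emitted from step $L$ on. The budget arc supplies $Q\rho$ of them in step $L$. The rate arc supplies the rest as early as possible from step $L$ on, which takes at most $M$ steps. The first $k$ steps from step $L$ on emit at most $\lceil k/Q\rceil Q\rho\le Q\rho+k\rho$ units, so the excess of the middle vertex is never negative. $\square$

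We can now assemble the network.

**Lemma 7.** *There is a feasible instance with one source, one sink, an acyclic network, and windows in $\Lambda\cup\{1,\infty\}$ that has no feasible storage-free solution when its time horizon is extended by $L$.*

*Proof.* Let $N:=4b+1$ and $T:=NM+L$. Take vertices $w_0,\dots,w_N$, where $w_0$ is the source and $w_N$ the sink. For $0\le j<N$, link $j$ leads from $w_j$ to $w_{j+1}$. For $0<j<N$, add a free arc $(w_0,w_j)$ with transit time $\alpha_j:=jM+L$ and a free arc $(w_j,w_N)$ with transit time $T-jM$. The demand is $N(M\rho+1)$.

With storage, operate link $j$ as in Lemma 6 (ii), starting in step $jM$. By (1), it emits $M\rho+1$ units before step $(j+1)M$. If $j+1<N$, these take the free arc to the sink and arrive by step $T-1$.

In its last $L$ steps, link $j$ emits $x(M+t)=x(t+1)=\rho+1$ units for $t=0,\dots,L-1$. This is exactly what link $j+1$ takes in during the same steps. All later intake of link $j+1$ occurs from step $\alpha_{j+1}$ on, so the free arc from the source can provide it.

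Link 0 is fed by the source itself, and link $N-1$ empties into the sink by step $T-1$. We obtain a feasible flow of value at least $N(M\rho+1)$ with time horizon $T$. Scaling it down if necessary shows that the instance is feasible.

Now consider a feasible storage-free flow with time horizon $T+L$, and set $\alpha_0:=0$ and $\alpha_N:=T+L$. Each path of a decomposition joins the chain of links at some vertex $w_i$ in a step $t\ge\alpha_i$. In the same step it leaves the chain at some $w_k$ with $k\ge i$, and reaching the sink in time requires $t<\alpha_k$. Hence there is a $j$ with $i\le j<k$ and $t\in[\alpha_j,\alpha_{j+1})$, and the path crosses link $j$ during this interval.

The flow value is therefore at most the sum, over all $j$, of the flow through link $j$ during $[\alpha_j,\alpha_{j+1})$. The first and last of these intervals have length $M+L$, and the others have length $M$. By Lemma 6 (i), the value is less than

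$$N\left(M\rho+\tfrac12\right)+2b<N(M\rho+1). \qquad\square$$

**Theorem 3.** *We have $R(\Lambda)\le\delta(\Lambda)\le U(\Lambda)$. If the members of $\Lambda$ are pairwise coprime, then $\delta(\Lambda)=\sum_{\ell\in\Lambda}(\ell-1)$. For networks in which every window is infinite or at most $m$, the worst-case number of extra steps needed to avoid storage lies between*

$$\frac3{\pi^2}\,m^2-O(m\log m)\qquad\text{and}\qquad\frac38\,m^2+O(m).$$

*Proof.* The two inequalities follow from Lemmas 7 and 4. For coprime $\ell$ and $\ell'$, the only common $\ell$-th and $\ell'$-th root of unity is 1. So $R(\Lambda)=U(\Lambda)$ in the pairwise coprime case.

For $m\ge2$, the networks in the last claim are exactly the $\Lambda$-networks for $\Lambda=\{\lfloor m/2\rfloor+1,\dots,m\}$. Here $U(\Lambda)=\frac38m^2+O(m)$. Counting roots of unity by their order gives $R(\Lambda)=\sum_{k=2}^m\varphi(k)$, where $\varphi$ is Euler's function. By the classical estimate of Mertens, this sum is $\frac3{\pi^2}m^2+O(m\log m)$. $\square$

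The same bounds hold for the extra time needed by Melkonian's heuristic, applied to the arcs with finite windows. Indeed, the flow of Lemma 4 obeys the average rates $u_a/\ell_a$. Conversely, Theorem 1 turns any flow obeying these rates and the budgets into a feasible storage-free flow.

## 6 Computing Flows without Storage

In this section all data are rational. By Lemma 2, the flow of Theorem 2 (i) can be found with a linear program of size polynomial in the network size and $T$. To reach polynomial time, we use the following result of Dressler and Skutella.

**Lemma 8 ([1, Lemma 6]).** *Consider a feasible instance with finite windows. Let $0<\eta<1$ with $1/\eta\in\mathbb Z$, and suppose that $\Delta:=\lfloor\eta^2T/|V|\rfloor>0$. Round the transit times up to multiples of $\Delta$. Then the demands can be met within time $(1+2\eta)T$ by a flow that obeys the capacities $(1+\eta)u$ and is constant on each interval $[i\Delta,(i+1)\Delta)$.*

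We remove storage from the rounded instance and then return to the true transit times. The second step uses the smoothing technique of [1, 2]. It works because Lemma 2 provides paths with fewer than $|V|$ arcs, so the rounding errors along a path stay small.

**Theorem 4.**

(i) *Given a feasible instance and $\varepsilon>0$, one can compute a direct flow that meets the demands, obeys the capacities $(2+\varepsilon)u$, and has time horizon at most $(1+\varepsilon)T$. The running time is polynomial in the input size and $1/\varepsilon$.*

(ii) *For every $c$ with $1\le c<2$ there is an $\varepsilon>0$ such that it is NP-hard to distinguish instances that have a feasible direct solution from instances that have no direct solution with capacities $cu$ and time horizon $(1+\varepsilon)T$.*

*Proof.* (i) Assume $\varepsilon\le1$, replace infinite windows by $2T$, and let $\eta:=1/\lceil6/\varepsilon\rceil$. If $\Delta=0$, then $T<|V|/\eta^2$, and the linear program mentioned above has polynomial size.

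Otherwise, merge each interval $[i\Delta,(i+1)\Delta)$ of the rounded instance into one coarse step. There are $T':=\lceil(1+2\eta)T/\Delta\rceil=O(|V|/\eta^2)$ coarse steps. In any $k$ consecutive coarse steps, the flow of Lemma 8 sends at most

$$\beta_a(k):=(1+\eta)u_a\,(1+k\Delta/\ell_a)$$

into arc $a$. By Theorem 1, some storage-free coarse flow meets the demands and obeys these bounds. Use linear programming to find one that minimizes the total flow on the arcs, and decompose it. By Lemma 2, this gives polynomially many simple paths, each with a starting step and an amount.

Spread each coarse step evenly over its $\Delta$ steps. Call the resulting flow $g$, and let $g_{P,a}$ be the contribution of path $P$ to arc $a$. For $p\le q$, the expression

$$g_a([p,q))-(1+\eta)u_a(q-p)/\ell_a$$

is affine in $(p,q)$ as long as each of $p$ and $q$ stays between two consecutive multiples of $\Delta$. Its maximum is thus attained at multiples of $\Delta$, where it is at most $(1+\eta)u_a$. Hence $g$ obeys the capacities $2(1+\eta)u$.

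Now send the same flow into the same paths, but with the true transit times and without waiting. Path $P$ reaches arc $a$ earlier by some $\sigma_{P,a}\in\{0,\dots,|V|\Delta\}$. Let $Z:=|V|\Delta/\eta\le\eta T$, and let $g'$ be the mean of the copies of this flow delayed by $0,\dots,Z-1$ steps. Then $g'$ is direct, meets the demands, and satisfies

$$g'_a(t)=\frac1Z\sum_P\sum_{\theta=0}^{Z-1}g_{P,a}(t+\sigma_{P,a}-\theta)\le\frac1Z\sum_{\theta=-|V|\Delta}^{Z-1}g_a(t-\theta).$$

The last sum has $(1+\eta)Z$ terms. So $g'$ obeys the capacities $2(1+\eta)^2u\le(2+\varepsilon)u$. Its time horizon is at most $T'\Delta+Z\le(1+4\eta)T\le(1+\varepsilon)T$. The list of paths, together with $\Delta$ and $Z$, describes $g'$ in polynomial space.

(ii) Given a digraph $H$ and distinct vertices $p_1,q_1,p_2,q_2$, it is NP-hard to decide whether $H$ has vertex-disjoint paths from $p_1$ to $q_1$ and from $p_2$ to $q_2$ [4]. Fix $N$ such that the ratio of the two values in Lemma 3 exceeds $c$. Take $\mathcal G_N$ with its constant time horizon $T$ and demand $2n-N+1$, and let $\varepsilon:=1/T$.

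For $0<i<N$, split $v_i$ into a vertex $v_i^-$ with the incoming lanes and a vertex $v_i^+$ with the outgoing lanes. Add a separate copy of $H$ and the arcs $(v_i^-,v_i^+)$, $(v_i^-,p_1)$, and $(q_2,v_i^+)$. These arcs and those of $H$ are free and have transit time 0. In each copy, also add free *delay arcs* from $q_1$ to $p_2$ with transit times $1,\dots,T-1$.

If the disjoint paths exist, any wait at $v_i$ can be replaced by a simple detour along these paths and one delay arc. The first flow of Lemma 3 then becomes a feasible direct solution.

If they do not exist, no simple source-sink path contains a delay arc. A direct flow then yields a storage-free flow in $\mathcal G_N$ with the same flow on every lane. By Lemma 3, it cannot meet the demand with capacities $cu$ and time horizon $T+1$. $\square$

## 7 Conclusion

For a single commodity under aggregate capacities, storage is worth exactly a factor 2 in capacity in the worst case. If every window is infinite or at most $m$, it is worth $\Theta(m^2)$ steps in time. Under concave bounds, such as token buckets, it is worth nothing. We have not determined $\delta(\Lambda)$ exactly for general $\Lambda$, and we do not know whether the quadratic lower bound persists without budget arcs.
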